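\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue!60!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cP}{\mathcal{P}}

\title{CKR Partitions and the Friendship Paradox\\
for Constrained Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adriaens~\cite{Adr26} proved that rounding the metric LP with the random
partition of Calinescu, Karloff and Rabani is a 3-approximation for
\emph{constrained correlation clustering}. We give a short proof of this
theorem that needs no charging scheme and no case analysis. Thresholding the
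LP solution at twice the random radius costs exactly the LP value in
expectation. The number of additional pairs cut by the partition is bounded by
a difference of ball sizes, and by the \emph{friendship paradox} this is at
most twice the LP value in expectation.
\end{abstract}

\section{Introduction}

A complete signed graph $G=(V,E^+,E^-)$ marks every pair of distinct vertices
as either positive or negative. This note is about the analysis of one
algorithm for clustering such graphs. We recall the problem and the algorithm
below, and describe what is new in Section~\ref{sec:contr}.

\paragraph{$(i)$ Constrained Correlation Clustering.}
The \emph{cost} of a partition of $V$ is the number of positive pairs it
separates plus the number of negative pairs it keeps together. Minimizing this
cost is the Correlation Clustering problem of Bansal, Blum and
Chawla~\cite{BBC04}. In Constrained Correlation Clustering (CCC), only
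partitions that keep together a given set $F$ of must-link pairs and separate
a given set $H$ of cannot-link pairs are allowed. As usual, at least one such
partition is assumed to exist. Van Zuylen and Williamson~\cite{vZW09}
introduced CCC and obtained a 3-approximation by pivoting in an auxiliary
graph built from an LP solution.

\paragraph{$(ii)$ CKR partitions.}
Calinescu, Karloff and Rabani~\cite{CKR05} partition a finite metric space by
carving out balls of a common random radius in a random order.
Adriaens~\cite{Adr26} applied this procedure directly to the LP solution,
named the resulting algorithm \textsc{CKR-Pivot}, and showed that it also has
ratio 3. His is the closest earlier work, and the only proof of this guarantee
that we know of.

That proof starts from an exact formula for the probability that a pair is
separated. It then moves the cost of each short positive edge onto adjacent
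edges, by a rule that depends on signs. The load of an edge is bounded for two
signs and three ranges of the radius, using three inequalities on ratios of
set sizes, and the bound for each sign is integrated in two cases.

\subsection{Contributions}
\label{sec:contr}

We give a simpler proof of \cite[Theorem~1.1]{Adr26}, for the same algorithm
and against the same LP. Both are defined in Section~\ref{sec:ckr}.

\begin{theorem}[CKR partitions for CCC \cite{Adr26}]
\label{thm:main}
Let $x$ be a feasible solution of the metric LP of a CCC instance, with
objective value $\LP(x)$. The CKR partition $\cP$ of $x$ always satisfies all
link constraints, and $\Exp[\cost(\cP)]\le 3\,\LP(x)$. In particular,
\textsc{CKR-Pivot} is a 3-approximation for CCC in expectation.
\end{theorem}

The proof departs from the original one in two ways.
\begin{itemize}
\item We compare $\cP$ with the graph of all pairs at distance at most twice
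the radius. This accounts for one copy of $\LP(x)$, and what remains is a
question about a metric space, with no signs in it.
\item We answer that question by counting per vertex, and never compute the
probability that a given pair is separated. The count is small when the
centers have large balls. The center of a vertex is a random neighbor of it,
and on average a random neighbor has at least as many neighbors as the vertex
itself.
\end{itemize}
The last fact is a standard form of Feld's friendship paradox~\cite{Fel91},
see for example~\cite{CKN21}. We include its well-known one-line proof, so the
argument relies on no outside result.

\subsection{Other related work}

Better ratios for CCC are achieved by other algorithms with longer analyses.
Azizeddin, Kipouridis and Varma~\cite{AKV26} obtain a ratio slightly below
$16/7$, and Cao and Xu~\cite{CX26} obtain $2+\epsilon$. Every constant ratio
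below 2 is UG-hard~\cite{Adr26,AKV26,CX26}; that separate result is not
revisited here. Cao and Xu also give a short analysis of a different
3-approximation, a recursive splitting procedure called Repulsion. It tracks a
sign-dependent potential through the recursion by summing over induced
three-vertex paths, and it does not concern CKR partitions.

\section{CKR Partitions for CCC}
\label{sec:ckr}

We write $uv$ for an unordered pair of distinct vertices. The metric
LP~\cite{vZW09} has a variable $x_{uv}=x_{vu}\in[0,1]$ for each pair, with the
convention $x_{uu}=0$:
\begin{align*}
\min\quad & \LP(x)=\sum_{uv\in E^+}x_{uv}+\sum_{uv\in E^-}(1-x_{uv})\\
\text{s.t.}\quad & x_{uv}\le x_{uw}+x_{wv}\quad\text{for all }u,v,w\in V,\\
& x_{uv}=0\quad\text{for }uv\in F,\qquad x_{uv}=1\quad\text{for }uv\in H.
\end{align*}
Each allowed partition gives a $0/1$ solution of the same cost, so the LP
optimum is a lower bound for CCC. Put $B(u,r)=\{v\in V: x_{uv}\le r\}$.
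\textsc{CKR-Pivot} computes an optimal $x$ and rounds it as follows.

\begin{tcolorbox}[colback=gray!4,colframe=black!60,title={The CKR partition of $x$}]
\begin{enumerate}
\item Choose, uniformly and independently, an ordering of $V$ and a radius
$R\in[0,1/2)$.
\item Let the \emph{center} $c(u)$ of a vertex $u$ be the first vertex of
$B(u,R)$ in the ordering.
\item Output the partition $\cP$ that groups the vertices by their center.
\end{enumerate}
\end{tcolorbox}

This is the same as carving out the balls $B(w,R)$ one by one in the chosen
order, because the first ball to contain $u$ is the one around $c(u)$.

\subsection{Link feasibility and expected cost}

Call a pair $uv$ \emph{close} if $x_{uv}\le 2R$. Since $2R$ is uniform on
$[0,1)$,
\begin{equation}
\label{eq:close}
\Pr[uv\text{ is close}]=1-x_{uv}.
\end{equation}
By the triangle inequality, two vertices with the same center form a close
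pair. A cannot-link pair has $x_{uv}=1>2R$, so it is always separated. A
must-link pair has $x_{uv}=0$, so $B(u,R)=B(v,R)$ and $c(u)=c(v)$. Hence $\cP$
satisfies all link constraints.

Let $S$ be the set of close pairs that $\cP$ separates. A negative pair inside
a cluster is close, and a separated positive pair is either not close or in
$S$. Therefore Eq.~\eqref{eq:close} gives
\begin{equation}
\label{eq:cost}
\Exp[\cost(\cP)]\le\sum_{uv\in E^-}(1-x_{uv})+\sum_{uv\in E^+}x_{uv}+\Exp|S|
=\LP(x)+\Exp|S|.
\end{equation}

\subsection{Separated close pairs}

\begin{lemma}
\label{lem:count}
For every $r\in[0,1/2)$, we have
$\Exp\bigl[\,|S|\bigm| R=r\,\bigr]\le 2\,\bigl|\{uv: r<x_{uv}\le 2r\}\bigr|$.
\end{lemma}

\begin{proof}
Fix $R=r$, so that only the ordering is random, and let $d(u)=|B(u,r)|\ge1$.

Take $uv\in S$, named so that $c(u)$ comes before $c(v)$. As $c(v)$ is the
first vertex within distance $r$ of $v$, the vertex $c(u)$ is not within
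distance $r$ of $v$. Thus $v\in B(u,2r)\setminus B(c(u),r)$. The triangle
inequality gives $B(c(u),r)\subseteq B(u,2r)$ for every $u$, and so
\begin{equation}
\label{eq:count}
|S|\le\sum_{u\in V}\bigl(|B(u,2r)|-d(c(u))\bigr).
\end{equation}

Next comes the friendship paradox. The center $c(u)$ is uniform in $B(u,r)$,
and the relation $w\in B(u,r)$ is symmetric in $u$ and $w$. Using
$t+1/t\ge 2$ for $t>0$,
\begin{equation}
\label{eq:friend}
\sum_{u}\Exp[d(c(u))]
=\sum_{u}\sum_{w\in B(u,r)}\frac{d(w)}{d(u)}
=\sum_{u}\sum_{w\in B(u,r)}\frac12\left(\frac{d(w)}{d(u)}+\frac{d(u)}{d(w)}\right)
\ge\sum_{u}d(u).
\end{equation}
So the expectation of $|S|$ is at most $\sum_u\bigl(|B(u,2r)|-|B(u,r)|\bigr)$.
This sum counts each pair with $r<x_{uv}\le 2r$ twice, once from each
endpoint.
\end{proof}

\subsection{Complete signed graphs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event $R<x_{uv}\le 2R$ says that $2R$ lies in $[x_{uv},2x_{uv})$. Since
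$2R$ is uniform on $[0,1)$, it has probability $\min\{x_{uv},1-x_{uv}\}$.
Averaging Lemma~\ref{lem:count} over the radius gives
\[
\Exp|S|\le 2\sum_{uv}\min\{x_{uv},1-x_{uv}\}\le 2\,\LP(x).
\]
The last step holds because $G$ is complete, so that every pair contributes
either $x_{uv}$ or $1-x_{uv}$ to $\LP(x)$. By Eq.~\eqref{eq:cost},
$\Exp[\cost(\cP)]\le 3\,\LP(x)$.
\end{proof}

\section{Discussion}

The randomness of the ordering was used only in Eq.~\eqref{eq:friend}, which
makes the algorithm easy to derandomize. Given $r$, sort the vertices by
non-increasing $|B(u,r)|$, breaking ties in a fixed way. Then
$d(c(u))\ge d(u)$ for every $u$, because $u\in B(u,r)$. This replaces
Eq.~\eqref{eq:friend}, so the cost averaged over $r$ is again at most
$3\,\LP(x)$. The balls change only at the values $x_{uv}$. Trying $r=0$ and
all values $x_{uv}<1/2$, and keeping the best partition, is therefore a
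deterministic 3-approximation. A related greedy choice of centers, by a
weighted ball size, appears in the work of Kalhan, Makarychev and
Zhou~\cite{KMZ19} on local objectives.

Adriaens conjectures that the true ratio of \textsc{CKR-Pivot} is below 3
\cite[Conjecture~4.1]{Adr26}. We do not settle this. It cannot be done just by
lowering the constant in Lemma~\ref{lem:count}. Indeed, fix $0<r<1/2$ and a
perfect matching on $n$ vertices. Put the matched pairs at distance $2r$ and
all other pairs at distance $r$. At radius $r$ every pair is close and is
separated with probability $2/n$, so the two sides of the lemma are $n-1$ and
$n$.

\paragraph{Acknowledgments}
The algorithm, its description in terms of centers, the feasibility argument
and the bound $1-x_{uv}$ for negative pairs are taken
from~\cite{CKR05,Adr26}. The range $r<x_{uv}\le 2r$ also occurs as one of the
cases in~\cite{Adr26}. What this note adds is the reduction to the sign-free
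quantity $|S|$ in Eq.~\eqref{eq:cost}, and the bound on it in
Lemma~\ref{lem:count}.

\end{document}
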